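\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\un}{\mathsf{u}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Optimal rates and honest confidence intervals for the additive
regression components under heavy random censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a power of $\log n$, the best possible accuracy for
an additive regression component when the Inverse Probability of
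Censoring Weighted responses may have infinite variance. The rate is the
sum of a one-dimensional smoothing term and of the least cost of a signed
measure with prescribed marginals. Marginal integration uses one such
measure, and can miss the rate by a power of $n$. The rate is attained by
a confidence interval which is valid without any condition on the
follow-up, and which adapts to the censoring law, the lifetime tails and
the design.
\end{abstract}

\section{Introduction}

In a survival study, the subjects with the best prognosis are those whose
lifetimes are least often observed. The amount of censoring therefore
varies with the covariates, even if the censoring time does not depend on
them. This matters for regression estimators built on \emph{Inverse
Probability of Censoring Weighted} [I.P.C.W.] responses \cite{KSV}. When a
function $\psi(Y)$ of the lifetime is regressed on $\bX$, and $G$ is the
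survival function of the censoring time, their variance is governed by
\begin{equation}\label{H}
H(\bx)=\E\big[\psi^2(Y)/G(Y)\mid \bX=\bx\big],
\end{equation}
which is typically finite for some values of $\bx$ and infinite for
others.

With several covariates, the additive model is the usual way to retain
the one-dimensional rate $n^{-k/(2k+1)}$ for $k$ times differentiable
functions. Its theory is well developed for uncensored data
\cite{LN,FHM,HKM,FGL}, and it was extended to censored data in
\cite{FG,BC,DV,DV2}. In particular, Debbarh and Viallon \cite{DV} obtain a
normal limit for the marginal integration estimator, with a variance
which is an integral of $H$. They assume either that $\psi$ vanishes
before the end of the follow-up, or that the support of the lifetime ends
strictly before that of the censoring time. Both assumptions make $H$
bounded, and both exclude the mean of an exponential lifetime under
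exponential censoring. We ask how accurately a component can be estimated
when $H$ is infinite on part, or all, of the covariate space.

Heavy censoring is known to slow down the Kaplan--Meier estimator
\cite{CL}, and unbounded inverse weights have the same effect in other
problems \cite{KT}. The closest idea to ours is that of Van Keilegom and
Akritas \cite{VKA}, who carry tail information from lightly to heavily
censored regions in a location-scale model. The additive model constrains
only the mean, so that no tail can be carried over. However, the integral
of an additive function against a signed measure depends only on the
marginals of that measure. One may thus move the measure away from the
heavily censored regions, as far as its marginals allow. We show that
this is exactly what can be gained, and that the gain can be obtained
without knowing where these regions are. To our knowledge, neither the
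rate nor such an adaptive procedure was known. For comparison, adaptive
confidence intervals can be much longer than non-adaptive ones when data
are missing by an unknown mechanism \cite{MVGS}. Here adaptation costs at
most logarithms, because the numbers at risk reveal how much of the
lifetime distribution has not been seen.

The estimator and its confidence interval are built in Section
\ref{sec2}. Matching upper and lower bounds are stated in Section
\ref{sec3}, along with explicit exponents for power-type tails. Section
\ref{sec4} compares these exponents with that of marginal integration,
and Section \ref{sec5} contains the proofs.

\section{Notations}\label{sec2}

Let the lifetime $Y$, the censoring time $C$ and the covariate $\bX$ take
values in $\mathbb{R}^+$, $\mathbb{R}^+$ and $\mathcal C=[0,1]^d$, with
$d\ge2$. We observe $n$ independent copies $(Z_i,\delta_i,\bX_i)$ of
$(Z,\delta,\bX)$, where $Z=\min\{Y,C\}$ and $\delta=\I_{\{Y\le C\}}$. Put
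\[
G(t)=P(C>t),\quad T_G=\sup\{t:G(t)>0\},\quad
S(t|\bx)=P(Y\ge t\mid\bX=\bx),\quad \bar S=\max\{S,G\}.
\]
A version of the conditional law of $Y$ is fixed at every
$\bx\in\mathcal C$, and is regarded as part of the law $P$. We write
$|\bx|$ for the maximum norm, $\bx_{-\ell}$ for $\bx$ without its
$\ell$-th coordinate, $|B|$ for the Lebesgue measure of a set $B$, and
$\Delta_s$ for the Dirac mass at $s$.

Fix a measurable function $\psi$, an integer $k\ge1$ and $L>0$. Let
$\mathcal A_L$ be the class of functions $g(\bx)=\sum_\ell g_\ell(x_\ell)$
with $g_\ell\in C^k[0,1]$ and $\|g_\ell^{(j)}\|_\infty\le L$ for
$0\le j\le k$. The regression function
\[
m_\psi(\bx)=\E(\psi(Y)\mid\bX=\bx)=\sum_{\ell=1}^d m_\ell(x_\ell)
\]
will belong to $\mathcal A_L$. Given a finite signed measure $\nu_0$ on
$\mathcal C$ with marginals $\pi_1,\dots,\pi_d$, set, for additive $g$,
\begin{equation}\label{theta}
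\theta(g)=\int g\,d\nu_0=\sum_{\ell=1}^d\int g_\ell\,d\pi_\ell .
\end{equation}
Our target is $\theta_P=\theta(m_\psi)$. The main example is the
component studied in \cite{DV},
\[
\eta_\ell(s)=m_\ell(s)-\int_0^1 m_\ell(u)q_\ell(u)\,du,
\]
which corresponds to
$\nu_0=(\Delta_s-q_\ell)\otimes\prod_{j\ne\ell}q_j$ for given densities
$q_1,\dots,q_d$. The contrasts $m_\ell(s)-m_\ell(s')$ and the values
$m_\psi(\bx)$ are of the same form. We denote by $\mathcal M$ the set of
all finite signed measures on $\mathcal C$ with marginals
$\pi_1,\dots,\pi_d$; any of them may replace $\nu_0$ in (\ref{theta}). A
pair $(\ell,s)$ with $\pi_\ell\{s\}\ne0$ is called an \emph{atom}.

To define the estimator, let
$R_B(t)=\#\{i:\bX_i\in B,\ Z_i\ge t\}$ and $R=R_{\mathcal C}$. The
Kaplan--Meier estimator of $G$ and the I.P.C.W. responses are
\[
G_n^\star(t)=\prod_{i:\,Z_i\le t,\ \delta_i=0}\Big(1-\frac1{R(Z_i)}\Big),
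\qquad Y_i^\star=\frac{\delta_i\psi(Z_i)}{G_n^\star(Z_i-)} .
\]
If $C$ has no atom, then almost surely
$G_n^\star(Z_i-)\ge\prod_{r=2}^n(1-1/r)=1/n$. The severity of the
censoring in a set $B$ is measured by
\begin{equation}\label{D}
\widehat D_B=\max_{i:\,\bX_i\in B}
\frac{\sqrt{R_B(Z_i)}}{G_n^\star(Z_i-)},\qquad \max\varnothing=0 .
\end{equation}

Put $J=\lceil\log n\rceil$ and partition $[0,1]$ into $J$ intervals of
equal length, called \emph{cells}. A \emph{cube} is a product of $d$
cells. A \emph{slab} is a set
$\{\bx\in\mathcal C:|x_\ell-s|\le h,\ \bx_{-\ell}\in Q'\}$, where
$(\ell,s)$ is an atom, $h\in[1/n,1/J]$ is an integer power of $2$, and
$Q'$ is a product of $d-1$ cells. Let $\mathcal B$ be the indexed family
of all cubes and slabs, and $\mathcal E$ the set of arrays
$e=(e_B)_{B\in\mathcal B}$ of integer powers of $2$ in $[n^{-3},1]$. For
$e\in\mathcal E$, let $w(e)\in\mathbb R^n$ minimize the worst-case bias
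\begin{equation}\label{beta}
\beta(w)=\sup_{g\in\mathcal A_L}\Big|\sum_{i=1}^n w_ig(\bX_i)-\theta(g)\Big|
\quad\text{subject to}\quad
|w_i|\le\sum_{B\in\mathcal B}e_B\I_B(\bX_i),\quad 1\le i\le n .
\end{equation}
This problem is convex and we take its solution of least Euclidean norm,
which depends on the covariates only. Finally, set
\begin{equation}\label{est}
\widehat r_n=\min_{e\in\mathcal E}\Big\{\beta(w(e))
+J^{d+4+1/\kappa}\sum_{B\in\mathcal B}e_B\widehat D_B\Big\},
\qquad
\widehat\theta_n=\sum_{i=1}^n w_i(\widehat e\,)Y_i^\star ,
\end{equation}
where $\widehat e$ is the first minimizer in a fixed ordering of
$\mathcal E$, and $\kappa$ is the constant in $(C.3)$ below.

\begin{remark}
Choosing linear weights by their worst-case bias is a classical device
\cite{Don,AK}. What is specific here is the statistic (\ref{D}). It
bounds at once the sampling error, the error due to the estimation of
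$G$, and the contribution of the lifetimes which are too long to be seen.
\end{remark}

\section{Hypotheses and Results}\label{sec3}

Fix $\kappa>0$ and $M>1$. The model $\mathcal P$ consists of all laws $P$
which satisfy the following conditions.
\begin{itemize}
\item[$(C.1)$] The censoring time $C$ is independent of $(\bX,Y)$.
\item[$(C.2)$] The law of $C$ has no atom.
\item[$(C.3)$] $\E(\exp(|\psi(Y)|^\kappa)\mid\bX=\bx)\le M$ for every
$\bx\in\mathcal C$.
\item[$(C.4)$] $m_\psi\in\mathcal A_L$.
\end{itemize}
No relation between the laws of $Y$ and $C$ is imposed. The next
condition concerns the target, and is in force throughout.
\begin{itemize}
\item[$(Q)$] The $\pi_\ell$ are not all zero. Each is the sum of finitely
many point masses in $(0,1)$ and of a measure with a bounded density
$\varphi_\ell$ of constant sign. For some $c_0$, we have
$\zeta|\varphi_\ell(u)|\le c_0\int_{|v-u|\le\zeta}|\varphi_\ell(v)|dv$
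for all $u\in[0,1]$ and $0<\zeta\le1$.
\end{itemize}
It holds for $\eta_\ell(s)$, $0<s<1$, as soon as $q_\ell$ is bounded and
unimodal. The remaining conditions serve only to evaluate the length of
confidence intervals. In them, $c_0$ is some positive constant.
\begin{itemize}
\item[$(F)$] $\bX$ has a density $f$ bounded away from $0$ and $\infty$
on $\mathcal C$.
\item[$(R.1)$]
$\bar S(t|\bx')\ge e^{-c_0}\bar S(t|\bx)^{1+c_0|\bx-\bx'|}$ for all
$t<T_G$ and $\bx,\bx'\in\mathcal C$.
\item[$(R.2)$] Whenever $S(t|\bx)\ge G(t)>0$, the mean absolute deviation
of $\psi(Y)$ about its mean, given $Y\ge t$ and $\bX=\bx$, is at least
$c_0^{-1}(1-\log S(t|\bx))^{-c_0}$.
\end{itemize}

\begin{remark}
$(i)$ No smoothness is required of $f$.

\noindent$(ii)$ If the inequality in $(R.1)$ holds for $S$, it holds for
$\bar S$. It is thus satisfied by every proportional hazards model with a
Lipschitz log-relative risk, whatever the baseline and the censoring law.
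It is also satisfied when $S/G$ is bounded.

\noindent$(iii)$ Condition $(R.2)$ is used for the lower bound only. It
says that $\psi(Y)$ is not determined by the fact that $Y$ is large. For
$\psi(y)=y$, it holds for instance for conditional Weibull laws with
parameters in a compact set. It may fail if $\psi$ vanishes beyond some
$\tau_0<T_G$. In that case one should replace $Y$ by $\min\{Y,\tau_1\}$,
with $\tau_0<\tau_1<T_G$, which leaves $m_\psi$ unchanged and makes $S/G$
bounded.
\end{remark}

The rate is expressed through the function
\begin{equation}\label{eps}
\eps(N,\bx)=\sup_{0\le t<T_G}\min\Big\{S(t|\bx),\
\sqrt{\frac{S(t|\bx)}{NG(t)}}\Big\},\qquad N\ge1 .
\end{equation}
Informally, this is the largest probability mass which can be rearranged
in the tail without being noticed by $N$ subjects with covariate $\bx$.
The value at $t=0$ is $N^{-1/2}$. Hence $S$ may be replaced by $\bar S$ in
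(\ref{eps}), and, for $N\le N'$,
\begin{equation}\label{elem}
N^{-1/2}\le\eps(N,\bx)\le1,\qquad
\eps(N',\bx)\le\eps(N,\bx)\le\sqrt{N'/N}\,\eps(N',\bx).
\end{equation}
By (\ref{elem}), each atom $(\ell,s)$ has a unique bandwidth
$h_{\ell,s}\in[n^{-1/(2k+1)},1]$ such that
\begin{equation}\label{band}
h_{\ell,s}^k=\inf_{\bx:\,x_\ell=s}\eps(nh_{\ell,s},\bx).
\end{equation}
Set
\begin{equation}\label{rate}
r_n=\mathcal T_n+\sum_{\text{atoms }(\ell,s)}h_{\ell,s}^k,
\qquad
\mathcal T_n=\inf_{\nu\in\mathcal M}\int_{\mathcal C}\eps(n,\bx)\,|\nu|(d\bx).
\end{equation}
When $S/G$ is bounded and $\theta_P=\eta_\ell(s)$, this is of the usual
order $n^{-k/(2k+1)}$. Our two main results show that $r_n$ is the right
rate in general.

\begin{theorem}\label{th1}
$(i)$ There is a constant $c$ such that, for all $n\ge2$,
\[
\inf_{P\in\mathcal P}P\big(|\widehat\theta_n-\theta_P|\le\widehat r_n\big)
\ge1-\frac c{\log n}.
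\]
$(ii)$ If $P\in\mathcal P$ satisfies $(F)$ and $(R.1)$, there is a
constant $c$ such that
\[
P\big(\widehat r_n\le c(\log n)^{3d+10+1/\kappa}\,r_n\big)\longrightarrow1 .
\]
\end{theorem}

\begin{theorem}\label{th2}
Let $P\in\mathcal P$ satisfy $(F)$, $(R.1)$ and $(R.2)$, and assume that
$(C.3)$ and $(C.4)$ hold with some $M'<M$ and $L'<L$. There are a
constant $c$ and laws $P_n\in\mathcal P$, with the same $f$ and $G$ as
$P$, such that $dP_n/dP\to1$ uniformly, the total variation distance
between the laws of the observed sample under $P$ and $P_n$ tends to $0$,
and, for large $n$,
\[
|\theta_{P_n}-\theta_P|\ge2r_n/(\log n)^c .
\]
Consequently, every estimator $\widetilde\theta_n$ satisfies
\[
\liminf_n\max_{P'\in\{P,P_n\}}
P'\big(|\widetilde\theta_n-\theta_{P'}|\ge r_n/(\log n)^c\big)\ge1/2 .
\]
Moreover, every confidence interval with asymptotic level $1-\alpha$,
uniformly over $\mathcal P$, has length at least $2r_n/(\log n)^c$ with
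$P$-probability at least $1-2\alpha-o(1)$.
\end{theorem}

Thus $[\widehat\theta_n\pm\widehat r_n]$ is the shortest honest interval,
up to logarithms, at each of these laws, and not only in the worst case.
This type of benchmark is borrowed from \cite{CLX}. We have not tried to
optimize the logarithmic factors, and (\ref{est}) is not tuned for
practical use. The constants $k$ and $L$ are supposed known, as is
needed for honest intervals even without censoring \cite{Low}.

The rate becomes explicit under the following condition.
\begin{itemize}
\item[$(T)$] $\log\bar S(t|\bx)/\log G(t)\to\gamma(\bx)$ uniformly on
$\mathcal C$ as $t\uparrow T_G$, where $\gamma$ is continuous and
positive.
\end{itemize}
Put $p=\gamma/(1+\gamma)\in(0,1/2]$. If $S(t|\bx)=G(t)^{\gamma(\bx)}$,
then $p(\bx)=P(\delta=1\mid\bX=\bx)$. Define
\[
\bar p_\ell(s)=\max_{\bx:\,x_\ell=s}p(\bx),\qquad
p^*=\sup_{\nu\in\mathcal M}\ \min_{\bx\in\supp\nu}p(\bx).
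\]

\begin{theorem}\label{th3}
Under $(C.2)$ and $(T)$, we have $r_n=n^{-\rho+o(1)}$, where
\[
\rho=\min\Big\{p^*,\ \min_{\text{\rm atoms }(\ell,s)}
\frac{k\,\bar p_\ell(s)}{k+\bar p_\ell(s)}\Big\}.
\]
\end{theorem}

The bottleneck $p^*$ does not depend on $k$, so that no amount of
smoothness removes it. When $d=2$, call \emph{rook path} from $s$ to $s'$
a finite sequence of points
$(s_0,z_1)$, $(s_1,z_1)$, $(s_1,z_2)$, $(s_2,z_2),\dots,(s_m,z_m)$ with
$s_0=s$ and $s_m=s'$.

\begin{corollary}\label{cor}
Assume $(C.2)$ and $(T)$.

\noindent$(i)$ If $\theta_P=\eta_\ell(s)$ and the support of $q_\ell$ is
an interval $I$ containing $s$, then
\[
p^*=\min_{u\in I}\ \max_{\bx:\,x_\ell=u}p(\bx).
\]
In particular, $\rho=k/(2k+1)$ if and only if $\bar p_\ell(s)=1/2$ and
$\bar p_\ell\ge k/(2k+1)$ on $I$.

\noindent$(ii)$ If $d=2$ and $\theta_P=m_1(s)-m_1(s')$, then $p^*$ is the
supremum, over the rook paths from $s$ to $s'$, of the least value of $p$
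at the points of the path.
\end{corollary}

Rook paths are familiar from approximation by sums of univariate
functions \cite{DS}, and the linear algebra behind $p^*$ is that of
connected designs \cite{SA}.

The proofs run as follows. We first bound weighted sums of I.P.C.W.
responses by the analogue of (\ref{D}) for known $G$, and then show that
$G_n^\star$ costs logarithms only. This gives the coverage. For the
length, a nearly optimal $\nu$ is smoothed into weights which are
admissible in (\ref{beta}). For the lower bound, linear programming
duality provides an additive function which can be hidden in the tails of
the lifetimes.

\section{Application: the cost of marginal integration}\label{sec4}

\subsection{The exponent of marginal integration}

The limit theorem of \cite{DV} rests on the version of their estimator in
which $f$ and $G$ are known. It can be written as
\begin{equation}\label{MI}
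\widetilde\eta_\ell(s)=\frac1n\sum_{i=1}^n
\frac{\omega_n(\bX_i)\,\delta_i\psi(Z_i)}{f(\bX_i)G(Z_i)},\qquad
\omega_n(\bx)=\big\{K_n(s-x_\ell)-q_{\ell,n}(x_\ell)\big\}
\prod_{j\ne\ell}q_{j,n}(x_j).
\end{equation}
Here $K_n=h_n^{-1}K(\cdot/h_n)$ for a bounded, compactly supported kernel
$K$ of integral one, $h_n\to0$, and $q_{j,n}(u)=\int K_n(v-u)q_j(v)dv$.

\begin{proposition}\label{prop}
Let $P\in\mathcal P$ satisfy $(F)$ and $(T)$, let the $q_j$ be continuous
on $[0,1]$, and let $\liminf_{y\uparrow T_G}|\psi(y)|>0$. Denote by $p_0$
the minimum of $p$ on the support of $\prod_jq_j$. If $p_0<1/2$, then, for
every $r>p_0$,
\[
\liminf_nP\big(|\widetilde\eta_\ell(s)-\eta_\ell(s)|>n^{-r}\big)\ge1/4 .
\]
\end{proposition}

In the setting of Corollary \ref{cor}$(i)$, every choice of the $q_j$,
$j\ne\ell$, gives $p_0\le\max_{\bx_{-\ell}}\min_{x_\ell\in I}p(\bx)$.
Marginal integration is thus limited by a max-min, while the problem is
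only limited by the corresponding min-max.

\subsection{Illustration: three examples}

Let $\psi(y)=y$ and $Y=m(\bX)+\sigma(\bX)(E-1)$, where $\bX$ is uniform,
$E$ and $C$ are standard exponential, and the three are independent. Take
$\sigma$ positive and Lipschitz, and $m\ge\sigma$ additive and smooth.
Then $-\log S(t|\bx)=t/\sigma(\bx)+O(1)$ uniformly, and the deviation in
$(R.2)$ equals $2\sigma(\bx)/e$. All our conditions hold with
$\kappa=1/2$ and $M,L$ large, and
\[
p(\bx)=\min\Big\{\frac12,\frac1{1+\sigma(\bx)}\Big\},\qquad
H(\bx)<\infty\iff\sigma(\bx)<1 .
\]
Let $b\ge2$.

\medskip\noindent(a) Take $d=2$, $\sigma(\bx)=1/2+b|x_1-x_2|$ and
$\theta_P=\eta_1(s)$, with $q_1$ uniform on $[0,1]$. Corollary
\ref{cor}$(i)$ gives the uncensored exponent $\rho=k/(2k+1)$ for every
$b$. For every $q_2$, however, $p_0\le2/(3+b)$. The exponent of
(\ref{MI}) can thus be arbitrarily close to zero in a problem where the
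optimal exponent is not affected by the censoring.

\medskip\noindent(b) Take $d=2$, $s=1/4$, $s'=3/4$,
$\theta_P=m_1(s)-m_1(s')$ and
$\sigma(\bx)=1/2+b\min_{\bz\in\Gamma}|\bx-\bz|$, with
$\Gamma=\{(s,s),(s',s')\}$. The set $\{p>4/(6+b)\}$ is contained in
$(0,1/2)^2\cup(1/2,1)^2$, which contains no rook path from $s$ to $s'$.
The path $(s,1/2),(s',1/2)$ attains the value $4/(6+b)$. Hence
\[
\rho=\min\Big\{\frac k{2k+1},\frac4{6+b}\Big\}.
\]
Both values of $x_1$ occur among lightly censored subjects. For large $b$
their comparison is nevertheless slow, because the two groups of subjects
are not linked.

\medskip\noindent(c) Keep the same target and the same formula for
$\sigma$, but let $d=3$ and
\[
\Gamma=\{(s,s,s),\ (s,s',s'),\ (s',s,s'),\ (s',s',s)\}.
\]
No two of these points lie on a line parallel to an axis. Yet the measure
giving them the masses $1/2,1/2,-1/2,-1/2$ belongs to $\mathcal M$, so
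that $\rho=k/(2k+1)$ for every $b$. For $d\ge3$, axis-parallel paths thus
no longer describe $p^*$.

\section{Proofs}\label{sec5}

Throughout, $n$ is large and $c$ is a positive constant which does not
depend on $n$ and may change from line to line. In Sections \ref{known}
and \ref{unknown}, constants and thresholds on $n$ are uniform over
$\mathcal P$. We denote by $D_B$ the quantity (\ref{D}) with $G(Z_i)$ in
place of $G_n^\star(Z_i-)$. Note that $G(Z_i)>0$ almost surely, and that
$D_B,\widehat D_B\ge1$ as soon as $B$ contains some $\bX_i$.

\subsection{Proof of Theorem \ref{th1}}

\subsubsection{The case where $G$ is known}\label{known}

\begin{lemma}\label{lem1}
Let $|\phi|\le b$, $m_\phi(\bx)=\E(\phi(Y)\mid\bX=\bx)$ and
$\lambda\ge2(1+\log_2n)$. Let $v_1,\dots,v_n$ be functions of the
covariates such that $|v_i|\le\I_B(\bX_i)$. Then, with probability at
least $1-4e^{-\lambda/8}$,
\[
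\Big|\sum_{i=1}^nv_i\Big\{\frac{\delta_i\phi(Z_i)}{G(Z_i)}
-m_\phi(\bX_i)\Big\}\Big|\le10\,b\lambda D_B .
\]
\end{lemma}

\begin{proof}
We condition on the covariates and put $A=\{i:\bX_i\in B\}$. Each term is
at most $2bD_B$ in absolute value, so we may assume $\#A\ge\lambda$. The
function
\[
\mu(t)=\E R_B(t)=G(t)\sum_{i\in A}S(t|\bX_i)
\]
is nonincreasing and left continuous. Hence
$\tau=\sup\{t:\mu(t)\ge\lambda\}$ satisfies
$\mu(\tau+)\le\lambda\le\mu(\tau)$, and $G(\tau)\ge1/n$. Put
$U=\sup_{t\le\tau}\sqrt{\mu(t)}/G(t)$, so that
$1/G(\tau)\le U/\sqrt\lambda$.

Choose $t^*\le\tau$ with $\mu(t^*)/G^2(t^*)\ge U^2/2$. By Chernoff's
bound, $R_B(t^*)\ge\mu(t^*)/2$ outside an event of probability
$e^{-\lambda/8}$. Considering the smallest $Z_i\ge t^*$ with $i\in A$, we
then get
\begin{equation}\label{UD}
U\le2D_B .
\end{equation}

The variables $\xi_i=v_i\delta_i\phi(Z_i)\I_{\{Z_i\le\tau\}}/G(Z_i)$ are
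independent and bounded by $bU/\sqrt\lambda$. By $(C.1)$,
\[
\E\xi_i=v_i\E\big[\phi(Y_i)\I_{\{Y_i\le\tau\}}\big],\qquad
\E\xi_i^2\le v_i^2b^2\,\E\big[\I_{\{Y_i\le\tau\}}/G(Y_i)\big].
\]
For the integers $j\ge0$ with $2^{-j}\ge G(\tau)$, whose number is at most
$1+\log_2n$, let $t_j=\min\{t\ge0:G(t)=2^{-j}\}\le\tau$. We have
$\I_{\{y\le\tau\}}/G(y)\le2\sum_j\I_{\{y\ge t_j\}}/G(t_j)$, and therefore
\[
\sum_i\E\xi_i^2\le2b^2\sum_j\mu(t_j)/G^2(t_j)\le b^2\lambda U^2 .
\]
Bernstein's inequality gives $|\sum_i(\xi_i-\E\xi_i)|\le3b\lambda U$
outside an event of probability $2e^{-\lambda}$.

It remains to treat the times beyond $\tau$. Their contribution to
$\sum_iv_im_\phi(\bX_i)$ is at most
$b\mu(\tau+)/G(\tau)\le b\lambda U$ in absolute value. The number of
$i\in A$ with $Z_i>\tau$ has mean at most $\lambda$, hence exceeds
$2\lambda$ with probability at most $e^{-\lambda/3}$. Each of the
corresponding responses is bounded by $bD_B$. The total is at most
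$4b\lambda U+2b\lambda D_B$, and (\ref{UD}) concludes the proof.
\end{proof}

\subsubsection{The case where $G$ is unknown}\label{unknown}

The next lemma is in the spirit of \cite{Gill,Zhou,Cs}. We prove it in the
distribution-free form which we need.

\begin{lemma}\label{lem2}
With probability at least $1-13/J$, we have, for all $i$,
\begin{equation}\label{KM}
\Big|\frac{G_n^\star(Z_i-)}{G(Z_i)}-1\Big|\le\frac{J^2}{\sqrt{R(Z_i)}},
\qquad
\frac{G_n^\star(Z_i-)}{G(Z_i)}\ge\frac1{8J^4}.
\end{equation}
\end{lemma}

\begin{proof}
Let $N^c(t)=\sum_i\I_{\{Z_i\le t,\,\delta_i=0\}}$, $\Lambda=-\log G$ and
$M^c=N^c-\int R\,d\Lambda$. Then $M^c$ is a martingale with predictable
variation $\int R\,d\Lambda$. Let $W$ be the process $G_n^\star/G$ stopped
at $Z_{(n)}=\max_iZ_i$. Duhamel's identity \cite[Section 3.2]{Gill} reads
\[
W(t)=1-\int_0^{t\wedge Z_{(n)}}W(u-)\,\frac{dM^c(u)}{R(u)} .
\]
So $W$ is a nonnegative local martingale, and $P(\sup W>J)\le1/J$. For
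$j=1,2,4,\dots$, $j\le n$, put
\[
W_j(t)=-\int_0^t\I_{\{R(u)\ge j\}}\min\{W(u-),J\}\,\frac{dM^c(u)}{R(u)} .
\]
The jumps of $N^c$ occur at distinct values of $R$, so that
\[
\E\langle W_j\rangle_\infty
\le J^2\,\E\int\I_{\{R\ge j\}}\frac{d\Lambda}R
=J^2\,\E\int\I_{\{R\ge j\}}\frac{dN^c}{R^2}
\le J^2\sum_{r\ge j}\frac1{r^2}\le\frac{2J^2}j .
\]
By Doob's inequality, $P(\sup|W_j|>J^2/\sqrt{2j})\le4/J^2$. There are at
most $3J$ values of $j$, so the exceptional events have total probability
at most $13/J$. Outside them, if $j\le R(t)<2j$, then $W-1=W_j$ on
$[0,t]$. Hence both $|W(t)-1|$ and $|W(t-)-1|$ are at most
$J^2/\sqrt{R(t)}$, which gives the first bound.

Let $j_0=4J^4$ and let $T$ be the $j_0$-th largest of the $Z_i$. For
$t\le T$, we have just shown that $W(t),W(t-)\ge1/2$. For
$T<t\le Z_{(n)}$, the jumps of $N^c$ in $(T,t)$ occur at distinct values
of $R$ in $[2,j_0]$. Therefore
$G_n^\star(t-)\ge G_n^\star(T)/j_0\ge G(t)/(2j_0)$.
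\end{proof}

\noindent\emph{Proof of Theorem \ref{th1}$(i)$.}
Put $b=(2J)^{1/\kappa}$ and $\phi=\psi\I_{\{|\psi|\le b\}}$. By $(C.3)$,
$\phi(Y_i)=\psi(Y_i)$ for all $i$ outside an event of probability $M/n$,
and
\[
\|m_\psi-m_\phi\|_\infty\le M\sup_{u\ge b}ue^{-u^\kappa}\le1/n .
\]
For $e\in\mathcal E$ and $B\in\mathcal B$, set
$v_i^{e,B}=w_i(e)\I_B(\bX_i)/\sum_{B'}e_{B'}\I_{B'}(\bX_i)$. Then
$|v_i^{e,B}|\le\I_B(\bX_i)$ and $w_i(e)=\sum_Be_Bv_i^{e,B}$. Since
$\#\mathcal B\le cJ^d$, the number of pairs $(e,B)$ is at most
$\exp(cJ^d\log J)$. With $\lambda=J^{d+1}$, the conclusion of Lemma
\ref{lem1} thus holds for all pairs at once, outside an event of
probability $1/J$.

On the event (\ref{KM}), we have $D_B\le(1+J^2)\widehat D_B$. Since
$R\ge R_B$, we also have
\[
\sum_{i:\,\bX_i\in B}\Big|\frac1{G_n^\star(Z_i-)}-\frac1{G(Z_i)}\Big|
\le J^2\widehat D_B\sum_{i:\,\bX_i\in B}\frac1{R_B(Z_i)}
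\le J^2(1+J)\widehat D_B ,
\]
because $R_B\ge j$ at the $j$-th largest time observed in $B$. Altogether,
with probability at least $1-c/J$, for all $e$ and $B$,
\[
\Big|\sum_iv_i^{e,B}\{Y_i^\star-m_\psi(\bX_i)\}\Big|
\le\big\{10b\lambda(1+J^2)+1+bJ^2(1+J)\big\}\widehat D_B
\le J^{d+4+1/\kappa}\widehat D_B .
\]
Multiply by $e_B$ and sum over $B$. As
$|\sum_iw_i(e)m_\psi(\bX_i)-\theta_P|\le\beta(w(e))$ by $(C.4)$, the
choice $e=\widehat e$ gives the result for large $n$. Enlarging $c$ covers
the other values of $n$. \qed

\subsubsection{The length of the interval}

\begin{lemma}\label{lem3}
Under $(R.1)$, we have $\eps(N,\bx)\le2e^{3c_0}\eps(N,\bx')$ whenever
$1\le N\le n$ and $|\bx-\bx'|\le2/J$.
\end{lemma}

\begin{proof}
Write (\ref{eps}) with $\bar S$, and choose $t$ at which the minimum is at
least $\eps(N,\bx)/2$. Then $\bar S(t|\bx)\ge1/n$, and $(R.1)$ gives
$\bar S(t|\bx')\ge e^{-c_0}n^{-2c_0/J}\bar S(t|\bx)
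\ge e^{-3c_0}\bar S(t|\bx)$.
\end{proof}

\begin{lemma}\label{lem4}
Assume $(F)$. Let $1\le N\le n$, $n|B|\le N$ and
$\bar\eps=\sup_{\bx\in B}\eps(N,\bx)$. Then
$P(D_B>2J^{d+2}N\bar\eps)\le cJ^{-d-1}$.
\end{lemma}

\begin{proof}
By (\ref{eps}), $S(t|\bx)\le\bar\eps+\bar\eps^2NG(t)$ for $\bx\in B$ and
$t<T_G$. Put $U_i=N\bar\eps G(Z_i)\le n$ and
$V(y)=\#\{i:\bX_i\in B,\ U_i\le y\}$. For $0<y\le N\bar\eps$, let $t$ be
the least solution of $N\bar\eps G(t)=y$. Then $V(y)=R_B(t)$, whence
\[
\E V(y)\le\|f\|_\infty(y+y^2).
\]
This remains true for larger $y$, since $V$ is then constant. Put
$\Gamma=J^{d+2}$ and $y_j=2^j/\Gamma$ for
$0\le j\le\lceil\log_2(n\Gamma)\rceil$. By Markov's inequality,
$P(V(y_j)\ge\Gamma^2y_j^2)\le2\|f\|_\infty/\Gamma$. Outside the union of
these events, $V(y_0)=0$. Each $U_i$ with $\bX_i\in B$ then lies in some
$(y_{j-1},y_j]$, and $R_B(Z_i)\le V(y_j)\le4\Gamma^2U_i^2$. This gives
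$D_B\le2\Gamma N\bar\eps$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{th1}$(ii)$.}
It suffices to exhibit one good array $e$. We write $\un_A=\I_A/|A|$ for
the uniform density on $A$, and $\eps_Q=\sup_Q\eps(n,\cdot)$ for a cube
$Q$. Fix $\nu\in\mathcal M$ with
$\int\eps(n,\cdot)\,d|\nu|\le2\mathcal T_n$. Fix also a bounded kernel $K$
supported in $[-1,1]$, with integral one and vanishing moments of orders
$1,\dots,k-1$.

For each $\ell$ and each cell $I$, let $Q_{\ell,I}$ minimize $\eps_Q$
among the cubes whose $\ell$-th side is $I$. For each atom $(\ell,s)$, use
(\ref{band}) to choose a point $\bx^*$ with $x_\ell^*=s$ and
$\eps(nh_{\ell,s},\bx^*)\le2h_{\ell,s}^k$. Let $Q_{\ell,s}$ be the cube
containing $\bx^*$, and $I_s$ the cell containing $s$. In both cases, a
prime denotes the product of the sides other than the $\ell$-th. Let
$h'_{\ell,s}$ be the power of $2$ with
$h'_{\ell,s}\le h_{\ell,s}/J<2h'_{\ell,s}$, and let
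$B_{\ell,s}\in\mathcal B$ be the slab defined by $h'_{\ell,s}$ and
$Q'_{\ell,s}$. By Lemma \ref{lem3} and (\ref{elem}),
\begin{equation}\label{slab}
|B_{\ell,s}|\le h_{\ell,s},\qquad
\sup_{B_{\ell,s}}\eps(nh_{\ell,s},\cdot)\le ch_{\ell,s}^k,\qquad
\eps_{Q_{\ell,s}}\le ch_{\ell,s}^k .
\end{equation}
Define
\begin{align*}
\omega(\bx)={}&\sum_Q\nu(Q)\un_Q(\bx)
+\sum_{\ell,I}\Big[\varphi_\ell(x_\ell)\I_I(x_\ell)
-\un_I(x_\ell)\int_I\varphi_\ell\Big]\un_{Q'_{\ell,I}}(\bx_{-\ell})\\
&+\sum_{(\ell,s)}\pi_\ell\{s\}
\Big[\frac1{h'_{\ell,s}}K\Big(\frac{x_\ell-s}{h'_{\ell,s}}\Big)
-\un_{I_s}(x_\ell)\Big]\un_{Q'_{\ell,s}}(\bx_{-\ell}).
\end{align*}
The $\ell$-th marginal of the first sum is $\sum_I\pi_\ell(I)\un_I$. Each
bracket has integral zero, so the corresponding term contributes to one
marginal only. The $\ell$-th marginal of $\omega$ is therefore $\pi_\ell$
with each point mass smoothed by $K$. By Taylor's formula,
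\begin{equation}\label{bias}
\sup_{g\in\mathcal A_L}\Big|\int g\omega-\theta(g)\Big|\le cr_n .
\end{equation}

Next, $|\omega|\le\sum_{B\in\mathcal B}a_B\I_B$, where
$a_{B_{\ell,s}}=cJ^d/h_{\ell,s}$, $a_B=0$ for the other slabs, and
\[
a_Q=J^d\Big\{|\nu(Q)|
+\sum_{(\ell,I):\,Q_{\ell,I}=Q}J^{-1}\sup_I|\varphi_\ell|
+\sum_{(\ell,s):\,Q_{\ell,s}=Q}|\pi_\ell\{s\}|\Big\}.
\]
We claim that
\begin{equation}\label{cost}
\sum_Qa_Q\eps_Q\le cJ^dr_n .
\end{equation}
The first term in the braces is handled by Lemma \ref{lem3}, and the third
by (\ref{slab}). For the second, let $I^+$ be the union of $I$ and its
neighbours. By $(Q)$,
\[
J^{-1}\sup_I|\varphi_\ell|\le c|\pi_\ell|(I^+)
\le c|\nu|\{\bx:x_\ell\in I^+\}.
\]
If $x_\ell\in I^+$, some cube with $\ell$-th side $I$ lies entirely within
distance $2/J$ of $\bx$, so that $\eps_{Q_{\ell,I}}\le c\eps(n,\bx)$. A
point belongs to at most three sets $I^+$, and (\ref{cost}) follows.

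By (\ref{elem}), (\ref{cost}) and the boundedness of $r_n$, every $a_B$ is
at most $cJ^d\sqrt n$. There is thus $e\in\mathcal E$ such that
\[
\frac{a_B}{n\inf f}\le e_B\le\frac{2a_B}{n\inf f}+\frac2{n^3},
\qquad B\in\mathcal B .
\]
The weights $w_i^\circ=\omega(\bX_i)/(nf(\bX_i))$ then satisfy the
constraint in (\ref{beta}), so that $\beta(w(e))\le\beta(w^\circ)$. The
variables
\[
\xi_\ell(u)=\sum_iw_i^\circ\I_{\{X_{i,\ell}\ge u\}}
-\int_{\{x_\ell\ge u\}}\omega
\]
are centred, with variance at most $c\|\omega\|_2^2/n$. For
$g\in\mathcal A_L$,
\[
\sum_iw_i^\circ g(\bX_i)-\int g\omega
=\sum_\ell\Big\{g_\ell(0)\xi_\ell(0)
+\int_0^1g'_\ell(u)\xi_\ell(u)du\Big\}.
\]
Using (\ref{bias}), then $n^{-1/2}\le\eps_Q$ and
$(nh_{\ell,s})^{-1/2}\le h_{\ell,s}^k$, we obtain
\[
\E\beta(w^\circ)\le cr_n+\frac c{\sqrt n}
\Big\{\sum_Qa_Q+J^d\sum_{(\ell,s)}h_{\ell,s}^{-1/2}\Big\}\le cJ^dr_n .
\]
Hence $\beta(w(e))\le J^{d+1}r_n$ with probability at least $1-c/J$.

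Finally, apply Lemma \ref{lem4} to the cubes with $N=n$, and to the slabs
$B_{\ell,s}$ with $N=nh_{\ell,s}$. On the event (\ref{KM}) we have
$\widehat D_B\le8J^4D_B$, and in any case $\widehat D_B\le n^{3/2}$. By
(\ref{slab}) and (\ref{cost}), with probability at least $1-c/J$,
\[
\sum_Be_B\widehat D_B\le cJ^{2d+6}r_n+cJ^dn^{-3/2}.
\]
The last term is negligible, since
$\mathcal T_n\ge n^{-1/2}\max_\ell|\pi_\ell|([0,1])$. In view of
(\ref{est}), the proof is complete. \qed

\subsection{Proof of Theorem \ref{th2}}

\subsubsection{Hiding an additive function in the tails}

\begin{lemma}\label{lem5}
Work under the assumptions of Theorem \ref{th2}. For each $n$, let
$1\le N\le n$, and let $g\in\mathcal A_{cJ^k}$ satisfy
$|g|\le c\eps(N,\cdot)$ and vanish outside a set $E$ with $n|E|\le2N$.
Then there is $P_n\in\mathcal P$, with the same $f$ and $G$ as $P$, whose
regression function is $m_\psi+J^{-k-c_0-1}g$. Moreover, $dP_n/dP\to1$
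uniformly, and the total variation distance between the laws of the
observed sample tends to $0$.
\end{lemma}

\begin{proof}
Enumerate the rationals of $[0,T_G)$, and let $t_{\bx}$ be the first one
at which the minimum in (\ref{eps}) exceeds $\eps(N,\bx)/2$. It exists by
left continuity. If $S(t_{\bx}|\bx)<G(t_{\bx})$, this minimum is smaller
than its value at $0$, and we reset $t_{\bx}=0$. Then $t_{\bx}$ is
measurable, and $S_{\bx}=S(t_{\bx}|\bx)$ satisfies
\begin{equation}\label{tx}
S_{\bx}\ge G(t_{\bx}),\qquad
S_{\bx}\ge\frac{\eps(N,\bx)}2\ge\frac1n,\qquad
\frac{\eps^2(N,\bx)G(t_{\bx})}{S_{\bx}}\le\frac4N .
\end{equation}
Let $\E_{\bx}$ denote expectation given $Y\ge t_{\bx}$ and $\bX=\bx$. Put
\[
\sigma_{\bx}(y)=\operatorname{sign}\{\psi(y)-\E_{\bx}\psi(Y)\},\qquad
\xi_{\bx}(y)=\I_{\{y\ge t_{\bx}\}}
\{\sigma_{\bx}(y)-\E_{\bx}\sigma_{\bx}(Y)\}.
\]
Then $|\xi_{\bx}|\le2$ and $\E(\xi_{\bx}(Y)\mid\bX=\bx)=0$. By $(R.2)$
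and (\ref{tx}),
\[
\Sigma_{\bx}:=\E(\psi(Y)\xi_{\bx}(Y)\mid\bX=\bx)
=S_{\bx}\,\E_{\bx}|\psi(Y)-\E_{\bx}\psi(Y)|\ge S_{\bx}J^{-c_0}/c .
\]
Define $dP_n/dP=1+\Phi(\bX,Y)$, where
$\Phi(\bx,y)=J^{-k-c_0-1}g(\bx)\xi_{\bx}(y)/\Sigma_{\bx}$. We have
\begin{equation}\label{Phi}
|\Phi(\bx,y)|\le\frac{c\,\eps(N,\bx)}{JS_{\bx}}\,\I_E(\bx)\le\frac cJ .
\end{equation}
So $P_n$ is a probability with the same $f$ and $G$, and with the
announced regression function. It belongs to $\mathcal P$ because $M'<M$
and $L'<L$.

The likelihood ratio of one observation is
$1+\E(\Phi\mid Z,\delta,\bX)$. This conditional expectation vanishes on
$\{Z<t_{\bX}\}$. Indeed, if $\delta=1$, then $\Phi=0$. If $\delta=0$, one
only learns that $Y>Z$, and $\xi_{\bX}$ is centred and supported in
$(Z,\infty)$. By (\ref{tx}) and (\ref{Phi}), the chi-square divergence for
one observation is at most
\[
\frac c{J^2}\int_E\frac{\eps^2(N,\bx)}{S_{\bx}^2}\,
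S_{\bx}G(t_{\bx})f(\bx)d\bx\le\frac{c|E|}{J^2N}\le\frac c{nJ^2}.
\]
For the whole sample it is at most $\exp(c/J^2)-1$, which tends to $0$.
\end{proof}

\subsubsection{The choice of the additive function}

Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with
$\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. In particular, $\chi(0)=1$.

For an atom $(\ell,s)$, put $h=h_{\ell,s}/J$ and
$g(\bx)=h^k\chi((x_\ell-s)/h)$. By (\ref{band}) and Lemma \ref{lem3},
Lemma \ref{lem5} applies with $N=nh_{\ell,s}$ and
$E=\{\bx:|x_\ell-s|\le h\}$. By $(Q)$,
\begin{equation}\label{low1}
|\theta(g)|=h^k\,|\pi_\ell\{s\}+O(h)|\ge J^{-k}h_{\ell,s}^k/c .
\end{equation}

We turn to $\mathcal T_n$. For $0\le j\le J$, put $\chi_j(u)=\chi(Ju-j)$
and $\pi_{\ell,j}=\int\chi_jd\pi_\ell$. Let $\mathcal T'_n$ be the minimum
of $\sum_{\bz}\eps(n,\bz)|\nu_{\bz}|$ over the signed measures on the grid
$\{0,1/J,\dots,1\}^d$ whose $\ell$-th marginal is
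$\sum_j\pi_{\ell,j}\Delta_{j/J}$ for every $\ell$. Such measures exist:
give the mass $\int\prod_\ell\chi_{j_\ell}(x_\ell)\,\nu_0(d\bx)$ to
$\bz=(j_1,\dots,j_d)/J$. By linear programming duality, there are numbers
$y_{\ell,j}$ such that
\[
\sum_{\ell,j}y_{\ell,j}\pi_{\ell,j}=\mathcal T'_n,\qquad
\Big|\sum_\ell y_{\ell,j_\ell}\Big|\le\eps(n,\bz)
\quad\text{for all }\bz=(j_1,\dots,j_d)/J .
\]
The $\pi_\ell$ have the same total mass, so we may assume $y_{\ell,0}=0$
for $\ell\ge2$. Then $|y_{\ell,j}|\le2$, and
$g(\bx)=\sum_{\ell,j}y_{\ell,j}\chi_j(x_\ell)$ belongs to
$\mathcal A_{cJ^k}$. Moreover, $g(\bx)$ is a convex combination of the
sums $\sum_\ell y_{\ell,j_\ell}$ at grid points within $1/J$ of $\bx$.
Hence $|g|\le c\eps(n,\cdot)$ by Lemma \ref{lem3}. Lemma \ref{lem5}
applies with $N=n$ and $E=\mathcal C$, and
\begin{equation}\label{low2}
\theta(g)=\mathcal T'_n .
\end{equation}

It remains to compare $\mathcal T_n$ with $\mathcal T'_n$. Among the grid
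points with $\ell$-th coordinate $j/J$, let $\bz^{\ell,j}$ minimize
$\eps(n,\cdot)$, and call $\eps_{\ell,j}$ the minimum. Place the measure
$\chi_j\pi_\ell-\pi_{\ell,j}\Delta_{j/J}$, which has mass zero, on the
line through $\bz^{\ell,j}$ parallel to the $\ell$-th axis. Adding all
these measures to an optimal grid measure gives an element of
$\mathcal M$. By Lemma \ref{lem3},
\[
\mathcal T_n\le\mathcal T'_n
+c\sum_{\ell,j}\eps_{\ell,j}\int\chi_jd|\pi_\ell| .
\]
Since $\varphi_\ell$ has constant sign,
$\int\chi_jd|\pi_\ell|\le|\pi_{\ell,j}|+2\sum_s|\pi_\ell\{s\}|\chi_j(s)$.
The marginal constraints give
$\sum_j\eps_{\ell,j}|\pi_{\ell,j}|\le\mathcal T'_n$ for each $\ell$. If
$(\ell,s)$ is an atom and $\chi_j(s)>0$, then Lemma \ref{lem3} and
(\ref{elem}) give
$\eps_{\ell,j}\le c\inf_{x_\ell=s}\eps(n,\bx)\le ch_{\ell,s}^k$. Therefore
\[
r_n\le c\Big(\mathcal T'_n+\sum_{(\ell,s)}h_{\ell,s}^k\Big).
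\]
By (\ref{low1}) and (\ref{low2}), one of the functions $g$ above satisfies
$|\theta(g)|\ge J^{-k}r_n/c$, and Lemma \ref{lem5} provides the laws
$P_n$.

The two consequences follow from the convergence in total variation. An
estimator cannot be at a distance smaller than $r_n/(\log n)^c$ from both
$\theta_P$ and $\theta_{P_n}$. An interval with uniform asymptotic level
$1-\alpha$ contains both values with $P$-probability at least
$1-2\alpha-o(1)$. \qed

\subsection{Proof of Theorem \ref{th3}}

Fix a small $\zeta>0$. By $(T)$, we have
$G^{\gamma+\zeta}/c\le\bar S\le cG^{\gamma-\zeta}$ on
$[0,T_G)\times\mathcal C$. The function $G$ maps $[0,T_G)$ onto $(0,1]$,
and, for $a>0$,
\[
\sup_{0<u\le1}\min\big\{u^a,(u^{a-1}/N)^{1/2}\big\}
=N^{-\min\{a/(1+a),\,1/2\}} .
\]
It follows that, for all $N\ge1$ and $\bx\in\mathcal C$,
\begin{equation}\label{power}
N^{-p(\bx)-\zeta}/c\le\eps(N,\bx)\le cN^{-p(\bx)+\zeta}.
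\end{equation}
As $\zeta$ is arbitrary, (\ref{band}) gives
$h_{\ell,s}=n^{-\bar p_\ell(s)/(k+\bar p_\ell(s))+o(1)}$, and (\ref{rate})
gives $\mathcal T_n\le n^{-p^*+o(1)}$.

For the reverse inequality, fix $r>p^*$. It suffices to find a bounded
measurable additive function $g$ which vanishes on $\{p\ge r\}$ and
satisfies $\theta(g)\ne0$. Indeed, every $\nu\in\mathcal M$ then has
$|\nu|\{p<r\}\ge|\theta(g)|/\|g\|_\infty$, so that
$\mathcal T_n\ge n^{-r-\zeta}/c$ by (\ref{power}).

Partition $[0,1]$ into finitely many intervals, not depending on $n$, such
that $p$ oscillates by less than $r-p^*$ on the closure of each product of
$d$ of them. Let $\mathcal V$ be the set of products which meet
$\{p\ge r\}$. On their closures, $p>p^*$. Suppose first that some interval
$I$ with $|\pi_\ell|(I)>0$ is not the $\ell$-th side of any member of
$\mathcal V$. Then we take $g(\bx)=\I_E(x_\ell)$, with $E\subset I$ and
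$\pi_\ell(E)\ne0$.

Otherwise, choose for each pair $(\ell,I)$ with $|\pi_\ell|(I)>0$ a member
of $\mathcal V$ with $\ell$-th side $I$, and call $Q'_{\ell,I}$ the
product of its other sides. Consider the linear system
\[
\sum_{Q\in\mathcal V:\ \ell\text{-th side of }Q\text{ is }I}\nu_Q
=\pi_\ell(I)\qquad\text{for all }\ell\text{ and }I .
\]
If it had a solution, the measure
\[
\sum_{Q\in\mathcal V}\nu_Q\un_Q+\sum_{(\ell,I):\,|\pi_\ell|(I)>0}
\big(\pi_\ell|_I-\pi_\ell(I)\un_I\big)\otimes\un_{Q'_{\ell,I}}
\]
would belong to $\mathcal M$, and $p$ would exceed $p^*$ on its compact
support. This contradicts the definition of $p^*$. Hence there are numbers
$y_{\ell,I}$ with $\sum_{\ell,I}y_{\ell,I}\pi_\ell(I)\ne0$, such that
$\sum_\ell y_{\ell,I_\ell}=0$ whenever $\prod_\ell I_\ell\in\mathcal V$.
The function $g(\bx)=\sum_{\ell,I}y_{\ell,I}\I_I(x_\ell)$ is as required.
\qed

\subsection{Proof of Corollary \ref{cor}}

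$(i)$ Take $\ell=1$. For $\nu\in\mathcal M$, the first projection of
$\supp\nu$ is compact and carries $\pi_1$, so it contains $I$. Thus
$p^*\le\min_I\bar p_1$. Conversely, let $r<\min_I\bar p_1$. By uniform
continuity, there are a subdivision $u_0<\dots<u_m$ of $I$ and points
$\bz_i\in[0,1]^{d-1}$ such that $p>r$ on $[u_{i-1},u_i]\times\{\bz_i\}$.
With $\Pi_i=\pi_1([u_0,u_i])$, the measures
\[
\pi^i=\pi_1|_{(u_{i-1},u_i]}+\Pi_{i-1}\Delta_{u_{i-1}}-\Pi_i\Delta_{u_i},
\qquad1\le i\le m,
\]
have mass zero. Their sum is $\pi_1$, because $\Pi_m=0$. Hence
$\sum_i\pi^i\otimes\Delta_{\bz_i}\in\mathcal M$ and $p^*\ge r$. The last
assertion holds because $kp/(k+p)$ increases with $p$ and equals
$k/(2k+1)$ at $p=1/2$.

\medskip\noindent$(ii)$ Alternating masses $+1,-1$ along a rook path from
$s$ to $s'$ define an element of $\mathcal M$, which gives one inequality.
For the other, suppose that the open set $O=\{p>r\}$ contains no such
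path. Let $U$ consist of $s$ and of all $u$ which are joined to $s$ by a
rook path in $O$. Let $V=\{z:(u,z)\in O\text{ for some }u\in U\}$. Either
both sets are open in $[0,1]$, or $U=\{s\}$ and $V=\varnothing$. The
function $g(\bx)=\I_U(x_1)-\I_V(x_2)$ vanishes on $O$, and $\theta(g)=1$.
No element of $\mathcal M$ is therefore supported in $O$, and $p^*\le r$.
\qed

\subsection{Proof of Proposition \ref{prop}}

We may assume $r<1/2$. Choose $r'\in(p_0,r)$ and a closed ball
$B\subset(0,1)^d$, disjoint from $\{x_\ell=s\}$, on which
$\prod_jq_j>0$ and $p<r'$. For large $n$, $|\omega_n|\ge1/c$ on $B$. On
$B$ we also have $\gamma<\gamma':=r'/(1-r')<1$, so that $\bar S=S$ near
$T_G$. Thus $P(G(Y)\le u\mid\bX=\bx)=u^{\gamma(\bx)+o(1)}$ as $u\to0$,
uniformly on $B$. Choose $\zeta>0$ with $1+\zeta+\gamma'<1/(1-r)$. For
$\bx\in B$ and small $u$,
\[
P(\delta=1,\ G(Z)\le u\mid\bX=\bx)
\ge u^{1+\zeta}P(u^{1+\zeta}<G(Y)\le u\mid\bX=\bx)
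\ge u^{1+\zeta+\gamma'} .
\]
Write (\ref{MI}) as a sum $\sum_i\xi_i$ of independent, identically
distributed terms. Taking for $u$ a small multiple of $n^{r-1}$, we get
$nP(|\xi_1|>4n^{-r})\to\infty$. On the other hand,
$\E|\xi_1|\le c\|\omega_n\|_1/n\le c/n$, so that
$P(|\xi_1|>2n^{-r})\to0$. If $(\xi'_i)$ is an independent copy of
$(\xi_i)$, it follows that $P(\max_i|\xi_i-\xi'_i|>2n^{-r})\to1$. By
L\'evy's inequality for independent symmetric variables, this probability
is at most
\[
2P\Big(\Big|\sum_i(\xi_i-\xi'_i)\Big|>2n^{-r}\Big)
\le4P\big(|\widetilde\eta_\ell(s)-\eta_\ell(s)|>n^{-r}\big),
\]
which proves the proposition. \qed

\begin{thebibliography}{99}\small

\bibitem{AK} T. B. Armstrong and M. Koles\'ar (2021). Finite-sample
optimal estimation and inference on average treatment effects under
unconfoundedness. \emph{Econometrica} 89, 1141--1177.

\bibitem{BC} E. Brunel and F. Comte (2006). Adaptive nonparametric
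regression estimation in presence of right censoring. \emph{Math. Methods
Statist.} 15, 233--255.

\bibitem{CLX} T. T. Cai, M. G. Low and Y. Xia (2013). Adaptive confidence
intervals for regression functions under shape constraints. \emph{Ann.
Statist.} 41, 722--750.

\bibitem{CL} K. Chen and S.-H. Lo (1997). On the rate of uniform
convergence of the product-limit estimator: strong and weak laws.
\emph{Ann. Statist.} 25, 1050--1087.

\bibitem{Cs} S. Cs\"org\H{o} (1996). Universal Gaussian approximations
under random censorship. \emph{Ann. Statist.} 24, 2744--2778.

\bibitem{DV} M. Debbarh and V. Viallon (2006). Asymptotic normality for
estimators of the additive regression components under random censorship.
arXiv:math/0612507.

\bibitem{DV2} M. Debbarh and V. Viallon (2008). Uniform limit laws of the
logarithm for estimators of the additive regression function in the
presence of right censored data. \emph{Electron. J. Statist.} 2, 516--541.

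\bibitem{DS} S. P. Diliberto and E. G. Straus (1951). On the approximation
of a function of several variables by the sum of functions of fewer
variables. \emph{Pacific J. Math.} 1, 195--210.

\bibitem{Don} D. L. Donoho (1994). Statistical estimation and optimal
recovery. \emph{Ann. Statist.} 22, 238--270.

\bibitem{FG} J. Fan and I. Gijbels (1994). Censored regression: local
linear approximations and their applications. \emph{J. Amer. Statist.
Assoc.} 89, 560--570.

\bibitem{FHM} J. Fan, W. H\"ardle and E. Mammen (1998). Direct estimation
of low-dimensional components in additive models. \emph{Ann. Statist.} 26,
943--971.

\bibitem{FGL} B. Ferrere, F. Gamboa and J.-M. Loubes (2026). Minimax
additive regression under unknown dependent designs. arXiv:2609.39212.

\bibitem{Gill} R. D. Gill (1980). \emph{Censoring and Stochastic
Integrals}. Mathematical Centre Tracts 124, Amsterdam.

\bibitem{HKM} J. Horowitz, J. Klemel\"a and E. Mammen (2006). Optimal
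estimation in additive regression models. \emph{Bernoulli} 12, 271--298.

\bibitem{KT} S. Khan and E. Tamer (2010). Irregular identification,
support conditions, and inverse weight estimation. \emph{Econometrica} 78,
2021--2042.

\bibitem{KSV} H. Koul, V. Susarla and J. Van Ryzin (1981). Regression
analysis with randomly right-censored data. \emph{Ann. Statist.} 9,
1276--1288.

\bibitem{LN} O. Linton and J. P. Nielsen (1995). A kernel method of
estimating structured nonparametric regression based on marginal
integration. \emph{Biometrika} 82, 93--100.

\bibitem{Low} M. G. Low (1997). On nonparametric confidence intervals.
\emph{Ann. Statist.} 25, 2547--2554.

\bibitem{MVGS} T. Ma, K. A. Verchand, C. Gao and R. J. Samworth (2026).
Adaptive confidence intervals with missing data. arXiv:2609.28336.

\bibitem{SA} J. N. Srivastava and D. A. Anderson (1970). Some basic
properties of multidimensional partially balanced designs. \emph{Ann.
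Math. Statist.} 41, 1438--1445.

\bibitem{VKA} I. Van Keilegom and M. G. Akritas (1999). Transfer of tail
information in censored regression models. \emph{Ann. Statist.} 27,
1745--1784.

\bibitem{Zhou} M. Zhou (1991). Some properties of the Kaplan--Meier
estimator for independent nonidentically distributed random variables.
\emph{Ann. Statist.} 19, 2266--2274.

\end{thebibliography}
\end{document}
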